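\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\tJ}{\tilde{J}}

\title{A Short Proof of the Trust Region Bound for Decentralized PPO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the trust region bound of Sun, Devlin,
Beck, Hofmann and Whiteson for cooperative agents that update their policies
simultaneously. The true gain in return and the sum of the agents' surrogate
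objectives are values of one linear functional, taken at the new value function
and at the critic. The trust region controls the norm of this functional, and
the Bellman equation controls the distance between the two arguments. The proof
inverts no matrix and never uses the state distribution of the updated
policies. It yields the bound in two-sided form, for any bounded critic, with a
penalty smaller by a factor equal to the number of agents. It also avoids an
incorrect estimate in the original proof.
\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), each agent learns in
an environment that contains other learners. Independent PPO
(IPPO)~\cite{ippo} and multi-agent PPO (MAPPO)~\cite{mappo}, two extensions of
Proximal Policy Optimization, update all $N$ agents at once with a separate
probability ratio for each. The dynamics that one agent faces therefore change
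during its own update.

Sun et al.~\cite[Theorem~3.7]{sun} bound the effect of such an update. For each
agent $k$, their main theorem states that
\begin{equation}\label{eq:sun}
J(\tpi_k)-J(\pi_k)\ \ge\ \frac{1}{1-\gamma}
\bigg\{\sum_{j=1}^N U_{\pi_k}(\tpi_j)-\frac{2N\gamma\xi\alpha}{1-\gamma}\bigg\}.
\end{equation}
Here $J$ is the return with discount $\gamma$, $U_{\pi_k}(\tpi_j)$ is the
surrogate objective of agent $j$, $\xi$ bounds the advantages, and $\alpha$ sums
the expected total variation (TV) distances between old and new policies. Their
proof follows the single-agent analyses in~\cite{trpo,cpo}. It expresses the
gain as an average over the new state distribution, and then uses matrix
perturbation to compare that distribution with the old one.

In this paper we prove~\eqref{eq:sun} without this comparison. A telescoping sum
over the agents defines a linear functional, from which we read off the gain,
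the surrogate objectives and the trust region penalty. One estimate from the
Bellman equation finishes the argument. The complete proof, in
Appendix~\ref{app:proof}, has three displayed formulas and invokes no outside
result. It gives~\eqref{eq:sun} with $2$ in place of $2N$.

The ingredients have single-agent precedents, of which the closest are due to
Tomczak et al.~\cite{tomczak} and Achiam et al.~\cite{cpo}; see
Section~\ref{sec:related}. Our contribution is to combine them so that the
multi-agent theorem needs neither a single-agent theorem nor a reduction to
one. Finally, three small examples examine the constant, the meaning of the
notation in~\eqref{eq:sun}, and the step of the original proof that fails.

\section{Background}
\subsection{Dec-MDPs}
A decentralized Markov decision process (Dec-MDP) has $N$ agents and a joint
state $\bm{s}=(s_1,\dots,s_N)$. At each step the agents independently draw
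actions $a_j\sim\pi_j(\cdot|s_j)$, and the next state is drawn from a kernel
$p(\cdot|\bm{s},a_1,\dots,a_N)$. The team shares a bounded reward $r$, which
depends on the state, and a discount factor $\gamma\in[0,1)$. An update replaces
each $\pi_j$ by a policy $\tpi_j$. As in~\cite{sun}, we write sums over states
and actions; on general spaces they are read as integrals. We use
$\norm{\cdot}$ for the supremum norm, and
$\TV(\mu,\nu)=\frac12\sum_a|\mu(a)-\nu(a)|$.

\subsection{Values and State Distributions}
Distributions are row vectors and functions are column vectors. A Markov chain
with transition matrix $P$, initial distribution $p_0$ and reward $r$ has value
function, discounted state distribution and return
\[
v\triangleq\sum_{t\ge0}\gamma^tP^tr,\qquad
d\triangleq(1-\gamma)\sum_{t\ge0}\gamma^tp_0P^t,\qquad
J\triangleq p_0v .
\]
The function $v$ is bounded, and these series give directly
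\begin{equation}\label{eq:basic}
v=r+\gamma Pv,\qquad d-\gamma dP=(1-\gamma)p_0,\qquad dr=(1-\gamma)J .
\end{equation}

\section{Trust Region Bounds from One Linear Functional}
This section recalls the setting of~\cite{sun}, states the bound, and compares
its proof with the existing arguments.

\subsection{Transition Models}\label{sec:models}
Sun et al.\ fix an agent $k$ and model its local state as a Markov chain, at
whose states the reward and every agent's policy are evaluated. We write $s$ for
the state of this chain and $a$ for an action, where they write $s_k$ and $a_k$.

\begin{definition}[Partially updated dynamics]\label{def:models}
For $0\le j\le N$, let $P_j$ be the transition matrix when agents $1,\dots,j$
use their new policies and the others use their old ones. For $1\le j\le N$, let
\[
p_j(s'|s,a)\triangleq p_{\tpi_1,\dots,\tpi_{j-1},\pi_j,\dots,\pi_N}(s'|s,a)
\]
be the law of the next state under the listed policies, given that agent $j$
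plays $a$. That is, averaging over agent $j$'s action before and after its
update gives
\begin{equation}\label{eq:models}
P_{j-1}(s'|s)=\sum_a\pi_j(a|s)\,p_j(s'|s,a),\qquad
P_j(s'|s)=\sum_a\tpi_j(a|s)\,p_j(s'|s,a).
\end{equation}
\end{definition}

Equation~\eqref{eq:models} is the model used in~\cite{sun}, whose proof
of~\eqref{eq:sun} expands the $j$-th transition shift as the difference of
exactly these two sums. We make it explicit because the notation admits other
readings, under which~\eqref{eq:sun} is false (Section~\ref{sec:readings}). For
a chain driven by a kernel $p(s'|s,a_1,\dots,a_N)$, summing over the other
agents' actions $a_{-j}$ gives
\begin{equation}\label{eq:explicit}
p_j(s'|s,a_j)=\sum_{a_{-j}}p(s'|s,a_1,\dots,a_N)
\prod_{i<j}\tpi_i(a_i|s)\prod_{i>j}\pi_i(a_i|s),
\end{equation}
and~\eqref{eq:models} merely supplies the missing $j$-th factor.

From now on $v$, $d$, $J$ belong to the old chain $P_0$, and $\tv$, $\tJ$ belong
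to the new chain $P_N$. For a bounded function $h$ we write
$(p_jh)(s,a)\triangleq\sum_{s'}p_j(s'|s,a)h(s')$.

\subsection{The Bound for Independent Ratios}
Let the \emph{critic} $f$ be any bounded function of the state. The choice
in~\cite{sun} is $f=v$.

\begin{definition}[Advantages and surrogate objectives]\label{def:surrogate}
For $1\le j\le N$, let
\begin{align*}
A_j(s,a)&\triangleq r(s)+\gamma(p_jf)(s,a)-f(s),\\
U_j&\triangleq\E_{s\sim d}\sum_a\big[\tpi_j(a|s)-\pi_j(a|s)\big]A_j(s,a).
\end{align*}
\end{definition}

Whenever the independent ratios are defined, $U_j$ equals the expectation of
$\big[\frac{\tpi_j(a|s)}{\pi_j(a|s)}-1\big]A_j(s,a)$ over $s\sim d$ and
$a\sim\pi_j(\cdot|s)$, which is the form used in~\cite{sun}.

\begin{assumption}\label{ass:bounded}
$|A_N(s,a)|\le\xi$ for all $s$ and $a$.
\end{assumption}

This is one case of \cite[Assumption~3.6]{sun}, which bounds every $A_j$ by
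$\xi$.

\begin{theorem}\label{thm:main}
Let $\alpha\triangleq\sum_{j=1}^N\E_{s\sim d}
\big[\TV\big(\pi_j(\cdot|s),\tpi_j(\cdot|s)\big)\big]$. Under
Assumption~\ref{ass:bounded},
\begin{equation}\label{eq:main}
\bigg|(1-\gamma)(\tJ-J)-\sum_{j=1}^NU_j\bigg|\ \le\
\frac{2\gamma\xi\alpha}{1-\gamma}.
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. It shows that the two quantities on
the left are $L(\tv)$ and $L(f)$, where $L(h)=\gamma d(P_N-P_0)h$. The
functional $L$ has norm at most $2\gamma\alpha$, and $\tv$ lies within
$\xi/(1-\gamma)$ of $f$.

For the chain of agent $k$ and $f=v$, our $d$, $J$, $\tJ$, $A_j$, $U_j$ are the
quantities $d_{\pi_k}$, $J(\pi_k)$, $J(\tpi_k)$, $A^{\pi_j}_{\pi_k}$,
$U_{\pi_k}(\tpi_j)$ of~\cite{sun}, and $\alpha$ is the same. Since $N\ge1$, the
lower bound in~\eqref{eq:main} contains their theorem.

\begin{corollary}[Theorem 3.7 in~\cite{sun}]
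Inequality~\eqref{eq:sun} holds for every agent $k$.
\end{corollary}

\subsection{Comparison with Existing Proofs}\label{sec:compare}
Our proof keeps the agent-by-agent telescoping of~\cite{sun} and simplifies the
rest in three ways. First, the new state distribution $\tilde d$ never appears.
This removes the inversion of $I-\gamma P_N$ that expresses the gain through
$\tilde d$. It also removes the perturbation identity for two inverse matrices
and the operator norm estimates that bound $\tilde d-d$. Second, there is a
single error term, $L(\tv-f)$, in place of $N$ correction terms. The original
proof charges the full distribution shift to each of them, which produces the
factor $N$. Third, the advantage bound is applied only to an average of $A_N$
under a probability distribution. The original proof applies it to differences
of distributions, where it misses a factor of two (Section~\ref{sec:gap}).

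Another route is to treat the team as one agent. A self-contained proof along
that route must establish a single-agent bound~\cite{cpo,tomczak}, decompose the
joint surrogate into the $U_j$, and bound the TV distance between product
policies by the sum of the individual distances. In our proof the formula for
$L$ does the work of both reductions and of the TV estimate inside the
single-agent bound. No joint advantage, joint ratio or joint divergence is
needed.

\section{Examples}
The proof does not depend on this section. Throughout, $0<\gamma<1$ and
$0<\epsilon<\frac12$.

\subsection{The Constant in the Penalty}
Take a starting state with reward $0$ and two absorbing states with rewards $+1$
and $-1$. Agent~1's first action selects the absorbing state, and no other
action matters. The update lowers the probability of selecting $+1$ from
$\frac12$ to $\frac12-\epsilon$ and changes nothing else. For $f=0$ we have
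$A_j(s,a)=r(s)$, so $U_j=0$ and $\xi=1$. Also $\alpha=(1-\gamma)\epsilon$ and
$(1-\gamma)(\tJ-J)=-2\gamma\epsilon$. Thus~\eqref{eq:main} is attained for every
$N$ and $\gamma$. We do not claim that the constant is optimal when $f$ is
restricted to be $v$.

\subsection{The Meaning of the Transition Models}\label{sec:readings}
Let $N=2$ and $k=1$, with actions in $\{0,1\}$ and local states in $\{0,1,2\}$.
Agent~2 always has state $2$. Agent~1 starts at $0$, its next state is agent~2's
action, and $r=s_1$. Both old policies are uniform. Only agent~2 updates, after
which it plays $1$ with probability $\frac12-\epsilon$. Then
$\tJ-J=-\gamma\epsilon/(1-\gamma)$. We consider two readings of~\eqref{eq:sun}
that violate~\eqref{eq:models}.

Suppose first that $\pi_2(\cdot|s_k)$ means agent~2's policy function fed with
agent~1's state, even when this is not the law of agent~2's action. Let the
update change $\pi_2$ only at state $2$, which agent~1 never visits. Then
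$\alpha=U_1=U_2=0$, and~\eqref{eq:sun} would assert $\tJ\ge J$.

Suppose instead that $p_j$ conditions on agent~1's action for every $j$, and let
the update change $\pi_2$ in the same way at all states. Here
$v(s)=s+\frac{\gamma}{2(1-\gamma)}$. Under any policies, the advantage is
$\gamma(q-\frac12)$, where $q$ is the probability that agent~2 plays $1$. Hence
$U_1=U_2=0$, $\alpha=\epsilon$, and $\xi=\gamma/2$ is admissible.
Now~\eqref{eq:sun} would assert $\tJ-J\ge-2\gamma^2\epsilon/(1-\gamma)^2$, which
fails for $\gamma<\frac13$.

\subsection{A Step in the Original Proof}\label{sec:gap}
The proof in~\cite{sun} bounds
$\big|\sum_a[\tpi_j(a|s)-\pi_j(a|s)]A_j(s,a)\big|$ by $\xi$, but this quantity
can reach $2\xi$. Let two agents share a state $s\in\{-1,0,1\}$ with $r(s)=s$.
Actions lie in $\{0,1\}$, and the next state is $a_1(2a_2-1)$. Both agents play
$0$ before the update and $1$ after it. Then $v(s)=s$, and for $f=v$ we get
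$A_1(s,a)=-\gamma a$ and $A_2(s,a)=\gamma(2a-1)$. So $\xi=\gamma$, while the
quantity above equals $2\gamma$ for $j=2$. By continuity, the estimate also
fails for nearby policies of full support. Replacing $\xi$ by $2\xi$ in that
step gives~\eqref{eq:sun} with $4N$. Theorem~\ref{thm:main} shows that the
stated constant $2N$ is nevertheless valid.

\section{Related Work}\label{sec:related}
Lower bounds on the gain from a policy update go back to Kakade and
Langford~\cite{cpi}, and Schulman et al.~\cite{trpo} extended them to general
stochastic policies. Achiam et al.~\cite[Theorem~1]{cpo}, building
on~\cite{empi}, prove a two-sided single-agent bound with an expected TV
distance and an arbitrary critic. They also observe that their surrogate is
exact at $f=\tv$. We take the arbitrary critic from their work. For the
joint-state chain, Theorem~\ref{thm:main} can also be deduced from their theorem
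by the reductions in Section~\ref{sec:compare}. Their proof bounds the shift of
the state distribution, which ours does not need.

The closest argument is that of Tomczak et al.~\cite[Lemma~5]{tomczak}. They
express the error of the single-agent surrogate through the difference of the
new and old action-value functions, and recover earlier bounds from that
expression. For $N=1$ and $f=v$, their identity is our formula $L(\tv-f)$ for
the error, so the idea of comparing value functions is not ours. We apply it
directly to the telescoped multi-agent dynamics, with any critic.

Two steps of our proof are standard, and we rederive each in one line. The
evaluation of $L(\tv)$ is a form of the simulation lemma~\cite{kearns}, or
equivalently of the performance difference identity~\cite{cpi} with the two
policies exchanged. The estimate of $\norm{\tv-f}$ is the usual Bellman residual
bound; see, e.g.,~\cite{williams}.

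In MARL, the telescoping of the transition shift is
\cite[Proposition~3.2]{sun}. Kuba et al.~\cite{hatrpo} use the analogous
decomposition of the joint advantage, and Wang et al.~\cite{a2po} prove further
bounds for agent-by-agent updates. Their penalties use the maximum divergence
over states, whereas~\eqref{eq:sun} and~\eqref{eq:main} use the expected
divergence.

\section{Discussions}
\paragraph{Non-Markovian Local States}
The local state of a general Dec-MDP need not form a Markov chain.
Theorem~\ref{thm:main} still applies to the joint state, because
\eqref{eq:explicit} holds there with $\pi_j(\cdot|\bm{s})=\pi_j(\cdot|s_j)$. Then
$J$ is the true team return, and each ratio and TV distance is evaluated at the
acting agent's own state. The critic may depend on one local state, as in IPPO,
or on the joint state, as in MAPPO, and it need not be accurate.

\paragraph{Monotonic Improvement}
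Let $f=v$ and $|A_j|\le\xi$ for all $j$. Then $\sum_jU_j\le2\xi\alpha$. Hence
\eqref{eq:sun} cannot certify a strict gain when $\gamma\ge\frac1{N+1}$, nor can
\eqref{eq:main} with this $\xi$ when $\gamma\ge\frac12$. However, our proof uses
$\xi$ only to bound the residual $r+\gamma P_Nf-f$. By~\eqref{eq:basic}
and~\eqref{eq:models}, that residual is now
\[
\gamma\big((P_N-P_0)v\big)(s)
=\sum_{j=1}^N\sum_a\big[\tpi_j(a|s)-\pi_j(a|s)\big]A_j(s,a).
\]
Its norm is at most $2\xi\beta$, where
$\beta\triangleq\sup_s\sum_j\TV\big(\pi_j(\cdot|s),\tpi_j(\cdot|s)\big)$.
Therefore~\eqref{eq:main} also holds with the second-order penalty
$4\gamma\xi\alpha\beta/(1-\gamma)$, in line with the single-agent
bounds~\cite{trpo,cpo}.

\paragraph{Practical Algorithms}
As in~\cite{sun}, $A_j$ is defined with agents $1,\dots,j-1$ already updated,
whereas IPPO and MAPPO estimate advantages under the old policies. Our result
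does not address the resulting bias, or the extent to which clipping enforces
the trust region.

\section{Conclusion}
We proved the trust region bound of Sun et al.\ by evaluating one linear
functional at the new value function and at the critic. The proof needs only a
telescoping sum and the elementary identities~\eqref{eq:basic}. It gives a
two-sided bound for any bounded critic and removes the factor $N$ from the
penalty.

\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
\begin{proof}
For bounded $h$, let $L(h)\triangleq\gamma d(P_N-P_0)h$. Writing
$P_N-P_0=\sum_j(P_j-P_{j-1})$ and using~\eqref{eq:models},
\[
L(h)=\gamma\sum_{j=1}^N\E_{s\sim d}\sum_a
\big[\tpi_j(a|s)-\pi_j(a|s)\big](p_jh)(s,a).
\]
Since $|p_jh|\le\norm{h}$, we have $|L(h)|\le2\gamma\alpha\norm{h}$. Since
$A_j-\gamma p_jf$ does not depend on $a$ and the bracket sums to zero over $a$,
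we have $L(f)=\sum_jU_j$. By~\eqref{eq:basic},
\[
L(\tv)=d(\tv-r)-\gamma dP_0\tv=(1-\gamma)p_0\tv-dr=(1-\gamma)(\tJ-J).
\]
So the left side of~\eqref{eq:main} is
$|L(\tv-f)|\le2\gamma\alpha\norm{\tv-f}$. Finally,
\[
\tv-f=(r+\gamma P_Nf-f)+\gamma P_N(\tv-f).
\]
By~\eqref{eq:models}, the first term at $s$ equals
$\sum_a\tpi_N(a|s)A_N(s,a)$, which lies in $[-\xi,\xi]$. Hence
$\norm{\tv-f}\le\xi+\gamma\norm{\tv-f}$. As this norm is finite,
$\norm{\tv-f}\le\xi/(1-\gamma)$.
\end{proof}

\end{document}
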